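\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\diam}{diam}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Moreau-Yosida $f$-divergences by the first derivative test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Moreau-Yosida approximation of an $f$-divergence in the Wasserstein-$1$ metric can be written as a maximum over Lipschitz critics. \citet{Terjek2021} obtained this formula by convex duality between spaces of measures and of Lipschitz functions. We give a short proof that constructs the critic instead. For a smooth generator, we differentiate the primal objective at a minimizing transport plan and show that a Lipschitz envelope of the derivative is an optimal critic. One monotone limit then covers all generators. The argument treats all orders $\alpha\ge1$ together, allows singular parts, and yields attainment on both sides and the description of optimal critics. It uses no minimax theorem, no infinite-dimensional separation and no known variational representation. The Kantorovich-Rubinstein formula and the tight representation of $f$-divergences, on which the original proof rests, come out as consequences.
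\end{abstract}

\section{Introduction}

Learning algorithms often estimate a divergence between probability measures by maximizing over a function called the critic, whose Lipschitz constant is constrained or penalized. \citet{Terjek2021} identified the quantity being estimated when the divergence is an $f$-divergence $D_\phi$ on a compact metric space. It is the Moreau-Yosida approximation
\[
\min_{\xi}\{D_\phi(\xi\Vert\nu)+\lambda W_1(\mu,\xi)^\alpha\},
\]
where $\alpha=1$ corresponds to a constraint and $\alpha>1$ to a penalty. Moreover, an optimal critic serves as a potential for both terms at once. These statements, Propositions~3 and~5 of that paper, form its main theorem.

The original proof puts measures and Lipschitz functions in duality, computes the conjugate of each term, and applies the Fenchel-Rockafellar theorem. Most of the work goes into the separate duality theories of $D_\phi$ and $W_1$. We observe that the sum can be handled without either theory. Written in terms of transport plans, the minimization leaves the second marginal free. Once the objective is linearized, every point can therefore choose its cheapest destination independently of the others, and the price it pays is the optimal critic. To make linearization possible, we approximate $\phi$ from below by smooth functions. Lowering $\phi$ raises its conjugate, so a critic built for an approximation does at least as well for $\phi$ itself.

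The paper provides
\begin{itemize}
\item an explicit optimal critic for smooth generators,
\item a proof of the full theorem from compactness, integration theory and convexity in one variable, and
\item a derivation of the tight Lipschitz representation of $f$-divergences from the same argument.
\end{itemize}

\section{Preliminaries}

\subsection{Notations}
Throughout, $(X,d)$ is a compact metric space with a base point $x_0$, and $P(X)$ is the set of its Borel probability measures with the weak topology. We fix $\mu,\nu\in P(X)$. The Lebesgue decomposition of $\xi\in P(X)$ is written $\xi=\rho_\xi\nu+\xi_s$, with $\rho_\xi:X\to[0,\infty)$ Borel and $\xi_s\perp\nu$. Both parts respect convex combinations. The least Lipschitz constant of $f$ is $\Vert f\Vert_L$. The Lipschitz functions form $Lip(X)$, and those vanishing at $x_0$ form $Lip(X,x_0)$. We use the conventions $\infty\cdot0=0$ and $0^0=1$.

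\subsection{$f$-divergences}\label{sec_fdiv}
A \emph{generator} is a convex, lower semicontinuous $\phi:\R\to(-\infty,\infty]$ with $\phi(1)<\infty$. We call it \emph{smooth} if it is finite and $C^2$ with bounded first derivative. Put
\begin{equation}\label{slope}
\phi'(\infty)=\lim_{t\to\infty}\frac{\phi(t)}{t}=\sup_{t>1}\frac{\phi(t)-\phi(1)}{t-1},
\qquad
\phi_+^*(c)=\sup_{t\ge0}\{ct-\phi(t)\}.
\end{equation}
The function $\phi_+^*$ is nondecreasing and lower semicontinuous. For $\xi\in P(X)$ and $f\in Lip(X)$, define
\begin{align}
D_\phi(\xi\Vert\nu)&=\int\phi(\rho_\xi)\,d\nu+\phi'(\infty)\,\xi_s(X),\\
D_\phi^*(f\Vert\nu)&=\inf_{\gamma\in\R,\ f-\gamma\le\phi'(\infty)}\left\{\int\phi_+^*(f-\gamma)\,d\nu+\gamma\right\},\label{tight}
\end{align}
where the constraint is imposed at every point of $X$. For now \eqref{tight} is only a definition. Proposition~\ref{prop_rep} shows that it is the conjugate of $D_\phi(\cdot\Vert\nu)$ on $P(X)$.

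The value \eqref{tight} is finite. It is at least $\int f\,d\nu-\phi(1)$, and if $at+b$ is an affine minorant of $\phi$, then any $\gamma$ with $f-\gamma\le a$ is admissible and gives at most $\gamma-b$. By inspection, $D_\phi^*(f\Vert\nu)$ is nondecreasing in $f$, and adding a constant to $f$ adds the same constant to it. Hence it is $1$-Lipschitz for the uniform norm.

A \emph{Csisz\'ar potential} of $\xi,\nu$ is an $f$ with $D_\phi(\xi\Vert\nu)=\int f\,d\xi-D_\phi^*(f\Vert\nu)$.

\subsection{Wasserstein-$1$ distance}
Let $\Pi(\mu)$ be the compact convex set of plans $\pi\in P(X\times X)$ with first marginal $\mu$. The second marginal $\pi_2$ and the cost $T(\pi)=\int d(x,y)\,d\pi(x,y)$ are continuous affine functions of $\pi$. By definition,
\[
W_1(\mu,\xi)=\inf\{T(\pi):\pi\in\Pi(\mu),\ \pi_2=\xi\}.
\]
A \emph{Kantorovich potential} of $\mu,\xi$ is a $u$ with $\Vert u\Vert_L\le1$ and $\int u\,d(\mu-\xi)=W_1(\mu,\xi)$.

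\subsection{Moreau-Yosida approximation}
Fix $\lambda>0$ and $\alpha\ge1$, and let $\psi(t)=\lambda t^\alpha$ for $t\ge0$. For $\kappa\ge0$, calculus gives
\begin{equation}\label{penalty}
\psi^\#(\kappa):=\sup_{t\ge0}\{\kappa t-\psi(t)\}=
\begin{cases}
0&\text{if }\alpha=1,\ \kappa\le\lambda,\\
\infty&\text{if }\alpha=1,\ \kappa>\lambda,\\
(\alpha-1)\alpha^{\frac{\alpha}{1-\alpha}}\lambda^{\frac{1}{1-\alpha}}\kappa^{\frac{\alpha}{\alpha-1}}&\text{if }\alpha>1.
\end{cases}
\end{equation}
The objectives for measures, plans and critics are
\begin{align*}
E_\phi(\xi)&=D_\phi(\xi\Vert\nu)+\psi(W_1(\mu,\xi)),\\
J_\phi(\pi)&=D_\phi(\pi_2\Vert\nu)+\psi(T(\pi)),\\
F_\phi(f)&=\int f\,d\mu-D_\phi^*(f\Vert\nu)-\psi^\#(\Vert f\Vert_L).
\end{align*}
The Moreau-Yosida approximation is $\inf E_\phi$. Adding a constant to $f$ does not change $F_\phi(f)$. The definitions give
\begin{equation}\label{chain}
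F_\phi(f)\le\inf E_\phi\le E_\phi(\pi_2)\le J_\phi(\pi)\qquad\text{for all }f\in Lip(X),\ \pi\in\Pi(\mu),
\end{equation}
the first inequality being Lemma~\ref{lem_gap}. The task is to find one plan and one critic with $J_\phi(\pi)\le F_\phi(f)$.

\section{Optimal critics for smooth $f$-divergences}
For a smooth generator, such a pair can be written down. The standard facts we use are listed in Appendix~\ref{app_background}, and all proofs are in Appendix~\ref{app_proofs}.

\begin{proposition}\label{prop_smooth}
If $\phi$ is smooth, then $J_\phi$ has a minimizer $\pi\in\Pi(\mu)$. Put $\xi=\pi_2$, $\kappa=\psi'(T(\pi))$ and
\begin{equation}\label{ell}
g=\phi'(\rho_\xi),\qquad \ell(\eta)=\int g\rho_\eta\,d\nu+\phi'(\infty)\,\eta_s(X)\quad\text{for }\eta\in P(X).
\end{equation}
Then the function
\begin{equation}\label{critic}
f(x)=\inf_{\eta\in P(X)}\left\{\ell(\eta)+\kappa\int d(x,y)\,d\eta(y)\right\}
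\end{equation}
satisfies $\Vert f\Vert_L\le\kappa$ and $F_\phi(f)=J_\phi(\pi)$.
\end{proposition}

Here $\ell$ is the derivative of the divergence at $\xi$, and $\kappa$ is the marginal price of transport. Formula \eqref{critic} is a version of the Lipschitz envelope $\inf_y\{g(y)+\kappa d(x,y)\}$. Minimizing over measures instead of points makes it independent of the values of $g$ on $\nu$-null sets. It also accounts for singular mass, so the support of $\nu$ needs no separate treatment.

\section{Variational formulas for general $f$-divergences}
The bound $\kappa\le\psi'(\diam X)$ does not depend on $\phi$. Up to constants, all the critics \eqref{critic} therefore lie in one compact set, and a monotone limit gives the main theorem.

\begin{proposition}[Main theorem]\label{prop_main}
For every generator $\phi$, all $\mu,\nu\in P(X)$, $\lambda>0$ and $\alpha\ge1$,
\begin{equation}\label{main}
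\min_{\xi\in P(X)}\{D_\phi(\xi\Vert\nu)+\lambda W_1(\mu,\xi)^\alpha\}
=\max_{f\in Lip(X,x_0)}\left\{\int f\,d\mu-D_\phi^*(f\Vert\nu)-\psi^\#(\Vert f\Vert_L)\right\},
\end{equation}
and both extrema are attained. If $\xi_*$ is any minimizer and $f_*$ any maximizer, then $f_*$ is a Csisz\'ar potential of $\xi_*,\nu$, and $f_*=\alpha\lambda W_1(\mu,\xi_*)^{\alpha-1}u$ for a Kantorovich potential $u$ of $\mu,\xi_*$. If $1\in\relint\dom\phi$, then the infimum in \eqref{tight} is attained for every $f\in Lip(X)$.
\end{proposition}

By \eqref{penalty}, the last term in \eqref{main} is the constraint $\Vert f\Vert_L\le\lambda$ when $\alpha=1$, and the penalty of \citet{Terjek2021} when $\alpha>1$. The hypotheses made there that $\phi(1)=0$ and that $\phi$ is strictly convex at $1$ are not needed.

Let $\phi$ be $0$ at $1$ and $\infty$ elsewhere. Then $\xi_*=\nu$ and $D_\phi^*(f\Vert\nu)=\int f\,d\nu$. In this case \eqref{main} is the Kantorovich-Rubinstein formula for $\alpha=\lambda=1$, and the unconstrained formula of \citet[Proposition~4]{Terjek2021} for $\alpha>1$. The other main ingredient of the original proof, its Proposition~1, follows as well.

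\begin{proposition}\label{prop_rep}
For every generator $\phi$, all $\mu,\nu\in P(X)$ and $h\in Lip(X)$,
\[
D_\phi(\mu\Vert\nu)=\sup_{f\in Lip(X,x_0)}\left\{\int f\,d\mu-D_\phi^*(f\Vert\nu)\right\},
\qquad
D_\phi^*(h\Vert\nu)=\max_{\xi\in P(X)}\left\{\int h\,d\xi-D_\phi(\xi\Vert\nu)\right\}.
\]
\end{proposition}

The proof of Proposition~\ref{prop_main} does not use this result. Its second identity shows that \eqref{main} also holds when $D_\phi^*$ is read as a convex conjugate.

\section{Related work}
The proof in \citet{Terjek2021} uses the descriptions of the duals of two normed spaces of measures and the Kantorovich-Rubinstein theorem. It takes the conjugate of $D_\phi$ from \citet{Agrawal2021}, and extends a representation of \citet{Borwein1993} with the Tietze and Stone-Weierstrass theorems. It then applies biconjugation, a rule for the conjugate of a sum, and Fenchel-Rockafellar duality. None of these is used here.

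Related formulas have been proved in several settings. \citet{Farnia2018} treat a case with $\alpha=1$. \citet{Liu2018} allow general convex penalties on the critic, with finitely additive intermediate measures, and rely on the Fenchel-Moreau and Ky Fan theorems. \citet{Birrell2022} use convex duality for integral probability metrics, with $\alpha=1$ and with $D_\phi$ set to $\infty$ in the absence of absolute continuity. The entropy-transport problems of \citet{Liero2018} allow singular parts and include our primal problem for $\alpha=1$. Their duality theorem rests on a variational representation of the entropy and a minimax argument. \citet{Baptista2025} combine the Kullback-Leibler divergence with general transport costs, and \citet{Stein2024} use the squared maximum mean discrepancy. Both start from known variational representations. Several of these works cover noncompact spaces, which we do not.

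The closest precedent in method is \citet{Korman2013}, who prove linear programming duality for capacity constrained transport by quadratic penalization in place of the Hahn-Banach theorem. Our smoothing of $\phi$ plays the role of their penalty. The other devices are also known. The Taylor formula behind Lemma~\ref{lem_lsc} is that of \citet{Liese2006}, and log-sum-exp smoothing is standard. The envelope \eqref{critic} is a $c$-transform, and pointwise minimization over plans with a free marginal is familiar from distributionally robust optimization \citep{Blanchet2019}. The link between potentials and $\phi'(\rho_\xi)$ is a known optimality condition \citep{Santambrogio2015,Liero2018}, usually derived once duality is available. Our contribution is to use this link as the construction of the critic, and so to obtain the whole theorem without a prior duality theory.

\section{Conclusions}
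The variational formula for Moreau-Yosida $f$-divergences follows from the first derivative test at an optimal plan and a monotone approximation of the generator. The order $\alpha$ enters the construction only through the number $\psi'(T(\pi))$, and the singular part only through one term of $\ell$. The variational formulas for $D_\phi$ and $W_1$ separately are consequences of the formula for their combination.

\appendix
\section{Appendix}

\subsection{Background}\label{app_background}
Besides the Lebesgue decomposition and the basic theorems of integration, we use three textbook facts.
\begin{itemize}
\item For a compact metric space $Y$, the space $P(Y)$ is compact and metrizable, and its elements are outer regular. The map $\xi\mapsto\xi(U)$ is lower semicontinuous for open $U$, and weak convergence can be tested on Lipschitz functions \citep[Chapter~1]{Billingsley1999}.
\item For $0\le M<\infty$, the set $\{f\in Lip(X,x_0):\Vert f\Vert_L\le M\}$ is compact in the uniform norm (Arzel\`a-Ascoli).
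\item A generator is the supremum of its affine minorants \citep[Theorem~12.1]{Rockafellar1970}. A sequence of them suffices: the open half-planes below them cover the complement of the epigraph, and this cover has a countable subcover.
\end{itemize}

\subsection{Proofs}\label{app_proofs}

\begin{lemma}\label{lem_gap}
Let $\phi$ be a generator, $\xi\in P(X)$, $f\in Lip(X)$ and $w=W_1(\mu,\xi)$. Then $E_\phi(\xi)-F_\phi(f)$ is the sum of the three nonnegative terms
\begin{equation}\label{gaps}
D_\phi(\xi\Vert\nu)+D_\phi^*(f\Vert\nu)-\int f\,d\xi,\qquad
\Vert f\Vert_Lw-\int f\,d(\mu-\xi),\qquad
\psi(w)+\psi^\#(\Vert f\Vert_L)-\Vert f\Vert_Lw.
\end{equation}
\end{lemma}
\begin{proof}
Adding the terms gives $E_\phi(\xi)-F_\phi(f)$. For $\gamma$ admissible in \eqref{tight}, integrate $(f-\gamma)\rho_\xi\le\phi(\rho_\xi)+\phi_+^*(f-\gamma)$ against $\nu$ and $f-\gamma\le\phi'(\infty)$ against $\xi_s$. Adding the results and taking the infimum over $\gamma$ shows that the first term is nonnegative. For the second, integrate $f(x)-f(y)\le\Vert f\Vert_Ld(x,y)$ against any plan with marginals $\mu,\xi$. The third is nonnegative by the definition of $\psi^\#$.
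\end{proof}

\begin{lemma}\label{lem_lsc}
If $\phi$ is smooth, then $D_\phi(\cdot\Vert\nu)$ is finite and lower semicontinuous on $P(X)$.
\end{lemma}
\begin{proof}
For $t\ge0$, Taylor's formula reads $\phi(t)=\phi(0)+\phi'(0)t+\int_0^\infty(t-r)^+\phi''(r)\,dr$. Also $\phi'(\infty)=\phi'(0)+\int_0^\infty\phi''(r)\,dr<\infty$. By Tonelli's theorem,
\[
D_\phi(\xi\Vert\nu)=\phi(0)+\phi'(0)+\int_0^\infty H_r(\xi)\,\phi''(r)\,dr,
\qquad H_r(\xi)=\int(\rho_\xi-r)^+d\nu+\xi_s(X)\in[0,1].
\]
The number $H_r(\xi)$ is the supremum of $\xi(A)-r\nu(A)$ over Borel sets $A$. By the outer regularity of $\nu$, open sets suffice. Thus $H_r$ is lower semicontinuous, and Fatou's lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_smooth}]
By Lemma~\ref{lem_lsc}, $J_\phi$ attains its minimum on the compact set $\Pi(\mu)$, say at $\pi$. Note that $\ell$ is affine with values in $[\phi'(0),\phi'(\infty)]$.

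\emph{First derivative test.} For $\pi'\in\Pi(\mu)$, the right derivative of $J_\phi((1-t)\pi+t\pi')$ at $t=0$ is
\[
\ell(\pi'_2)-\ell(\xi)+\kappa\,(T(\pi')-T(\pi)).
\]
Differentiation under the integral is allowed because the difference quotients are bounded by $\sup|\phi'|\cdot|\rho_{\pi_2'}-\rho_\xi|$. The derivative is nonnegative, so
\begin{equation}\label{foc}
\ell(\xi)+\kappa T(\pi)\le\ell(\pi'_2)+\kappa T(\pi')\qquad\text{for all }\pi'\in\Pi(\mu).
\end{equation}

\emph{The envelope.} The function $f$ in \eqref{critic} is a real-valued infimum of $\kappa$-Lipschitz functions, so $\Vert f\Vert_L\le\kappa$. We claim that
\begin{equation}\label{three}
f\le\phi'(\infty)\ \text{ on }X,\qquad f\le g\ \ \nu\text{-a.e.},\qquad \int f\,d\mu\ge\ell(\xi)+\kappa T(\pi).
\end{equation}
The first claim follows by taking $\eta=\delta_x$. For the others, fix $\epsilon>0$ and partition $X$ into finitely many nonempty Borel sets $A_i$ of diameter at most $\epsilon$.

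Suppose that $B=A_i\cap\{f>g+\kappa\epsilon\}$ has $\nu(B)>0$. Taking $\eta=\nu|_B/\nu(B)$ in \eqref{critic} gives $g(x)<f(x)-\kappa\epsilon\le\int g\,d\eta$ for every $x\in B$. This is impossible, since the right side is the mean of $g$ over $B$. Hence $f\le g+\kappa\epsilon$ holds $\nu$-a.e.

Next pick $x_i\in A_i$, and $\eta_i$ that comes within $\epsilon$ of the infimum defining $f(x_i)$. Applying \eqref{foc} to $\pi'=\sum_i\mu|_{A_i}\otimes\eta_i$ gives
\[
\ell(\xi)+\kappa T(\pi)\le\sum_i\int_{A_i}\left(\ell(\eta_i)+\kappa\int d(x,y)\,d\eta_i(y)\right)d\mu(x)\le\int f\,d\mu+(1+2\kappa)\epsilon,
\]
because both $f$ and the expression in parentheses are $\kappa$-Lipschitz in $x$. Letting $\epsilon\to0$ along a sequence proves \eqref{three}.

\emph{The value.} A convex function lies above its tangents, so $\phi_+^*(g)=g\rho_\xi-\phi(\rho_\xi)$, and likewise for $\psi$. Therefore
\begin{equation}\label{tangent}
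\int\phi_+^*(g)\,d\nu=\ell(\xi)-D_\phi(\xi\Vert\nu),\qquad\psi^\#(\kappa)=\kappa T(\pi)-\psi(T(\pi)).
\end{equation}
By \eqref{three}, $\gamma=0$ is admissible in \eqref{tight}. Since $\phi_+^*$ and $\psi^\#$ are nondecreasing, \eqref{three} and \eqref{tangent} give
\[
F_\phi(f)\ge\ell(\xi)+\kappa T(\pi)-\int\phi_+^*(g)\,d\nu-\psi^\#(\kappa)=J_\phi(\pi).
\]
The reverse inequality is \eqref{chain}.
\end{proof}

\begin{lemma}\label{lem_approx}
For every generator $\phi$ there are smooth generators $\phi_n$ such that $D_{\phi_n}(\xi\Vert\nu)\uparrow D_\phi(\xi\Vert\nu)$ for all $\xi\in P(X)$, and $D_{\phi_n}^*(f\Vert\nu)\ge D_\phi^*(f\Vert\nu)$ for all $f\in Lip(X)$.
\end{lemma}
\begin{proof}
Write $\phi(t)=\sup_{i\ge1}(a_it+b_i)$ and set
\[
\phi_n(t)=\frac1n\log\sum_{i=1}^n2^{-i}e^{n(a_it+b_i)}.
\]
Then $\phi_n'(t)$ is a weighted mean of $a_1,\dots,a_n$ and $\phi_n''(t)$ is $n$ times the corresponding variance, so $\phi_n$ is a smooth generator. The number $e^{\phi_n(t)}$ is the $L^n$ norm of $i\mapsto\mathbf{1}_{i\le n}\,e^{a_it+b_i}$ for the probability weights $2^{-i}$, so it is nondecreasing in $n$. Since $a_it+b_i-\frac{i\log2}{n}\le\phi_n(t)\le\phi(t)$ for $i\le n$, we have $\phi_n\uparrow\phi$.

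By the limit in \eqref{slope}, the numbers $\phi_n'(\infty)$ are nondecreasing and at most $\phi'(\infty)$. By the supremum in \eqref{slope}, they converge to $\phi'(\infty)$. Monotone convergence, starting from the affine function $\phi_1$, now gives the first claim. The second holds because $(\phi_n)_+^*\ge\phi_+^*$ and every $\gamma$ admissible for $\phi_n$ is admissible for $\phi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_main}]
\emph{The formula.} Let $M=\psi'(\diam X)$. In the uniform norm, $\int f\,d\mu-D_\phi^*(f\Vert\nu)$ is continuous in $f$ and $\Vert f\Vert_L$ is lower semicontinuous. On $[0,M]$, the function $\psi^\#$ is finite, continuous and nondecreasing. Hence $F_\phi$ attains a finite maximum $v$ on the compact set $\{f\in Lip(X,x_0):\Vert f\Vert_L\le M\}$.

Take $\phi_n$ from Lemma~\ref{lem_approx}, and let $\pi^n,f_n$ be given by Proposition~\ref{prop_smooth} for $\phi_n$. Then $\Vert f_n\Vert_L\le M$, so
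\[
J_{\phi_n}(\pi^n)=F_{\phi_n}(f_n)\le F_\phi(f_n)=F_\phi(f_n-f_n(x_0))\le v.
\]
The sets $\{\pi\in\Pi(\mu):J_{\phi_n}(\pi)\le v\}$ are thus nonempty. They decrease with $n$ and are compact by Lemma~\ref{lem_lsc}, so they have a common point $\pi$. It satisfies $J_\phi(\pi)=\lim_nJ_{\phi_n}(\pi)\le v$. By \eqref{chain}, $v$ is the maximum of $F_\phi$ over all of $Lip(X,x_0)$, and $E_\phi(\pi_2)=v$ is the minimum of $E_\phi$. This proves \eqref{main}.

\emph{The potentials.} Let $\xi_*,f_*$ be optimal, $w=W_1(\mu,\xi_*)$ and $\kappa=\psi'(w)=\alpha\lambda w^{\alpha-1}$. All three terms in \eqref{gaps} vanish. The first says that $f_*$ is a Csisz\'ar potential of $\xi_*,\nu$. The third says that $w$ maximizes $t\mapsto\Vert f_*\Vert_Lt-\psi(t)$ on $[0,\infty)$, so $\Vert f_*\Vert_L\le\kappa$, with equality if $w>0$. The second then gives $\int f_*\,d(\mu-\xi_*)=\kappa w$. If $\kappa>0$, take $u=f_*/\kappa$. If $\kappa=0$, then $w=0$ and $f_*=0$, and we take $u=0$.

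\emph{The minimum over $\gamma$.} Let $G(\gamma)$ be the expression minimized in \eqref{tight}. The admissible $\gamma$ form a nonempty closed set. Since $\phi_+^*(f-\gamma)+\gamma\ge f-\phi(1)$, Fatou's lemma shows that $G$ is lower semicontinuous. If $1\in\relint\dom\phi$, then either $\dom\phi=\{1\}$ and $G$ is constant, or $\dom\phi$ contains positive numbers $t$ on both sides of $1$. In the latter case the bounds $G(\gamma)\ge t\int f\,d\nu-\phi(t)+(1-t)\gamma$ show that $G(\gamma)\to\infty$ as $|\gamma|\to\infty$. In both cases the infimum is attained.
\end{proof}

This completes the proof of the main theorem. It remains to derive the two identities of Proposition~\ref{prop_rep}.

\begin{proof}[Proof of Proposition~\ref{prop_rep}]
In both identities, the left side is at least the right side because the first term in \eqref{gaps} is nonnegative.

Let $S$ be the supremum in the first identity. We may assume $S<\infty$. Formula \eqref{main} with $\alpha=1$ and $\lambda=k$ gives $\xi_k$ with $D_\phi(\xi_k\Vert\nu)+kW_1(\mu,\xi_k)\le S$. By Lemmas~\ref{lem_lsc} and~\ref{lem_approx}, $D_\phi(\cdot\Vert\nu)$ is lower semicontinuous and bounded below. Hence $W_1(\mu,\xi_k)\to0$. The second term in \eqref{gaps}, applied to $\pm f$, shows that $\int f\,d\xi_k\to\int f\,d\mu$ for Lipschitz $f$. Thus $\xi_k\to\mu$ weakly, and $D_\phi(\mu\Vert\nu)\le S$.

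For the second identity, first let $\phi$ be smooth. Choose $\xi$ maximizing $\int h\,d\xi-D_\phi(\xi\Vert\nu)$, define $g$ and $\ell$ by \eqref{ell}, and put $\gamma=\int h\,d\xi-\ell(\xi)$. The first derivative test gives $\int(h-\gamma)\,d\eta\le\ell(\eta)$ for all $\eta\in P(X)$. Dirac measures show that $h-\gamma\le\phi'(\infty)$, and normalized restrictions of $\nu$ show that $h-\gamma\le g$ holds $\nu$-a.e. As in \eqref{tangent},
\[
D_\phi^*(h\Vert\nu)\le\int\phi_+^*(g)\,d\nu+\gamma=\int h\,d\xi-D_\phi(\xi\Vert\nu).
\]
For general $\phi$, this and Lemmas~\ref{lem_lsc} and~\ref{lem_approx} show that the sets $\{\xi:D_{\phi_n}(\xi\Vert\nu)\le\int h\,d\xi-D_\phi^*(h\Vert\nu)\}$ are nonempty, compact and decreasing. A common point $\xi$ satisfies $D_\phi^*(h\Vert\nu)\le\int h\,d\xi-D_\phi(\xi\Vert\nu)$, as required.
\end{proof}

\end{document}
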